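\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{\bfseries Optimal Worst-Case Complexity of Pareto Fronts That Are
Approximately Stationary for Every Smooth Preference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
An a-posteriori method for multiobjective optimization returns a list from which a decision maker later picks a point. We determine the worst-case number of evaluations needed to guarantee that this point is approximately stationary for the decision maker's own preference function, meaning that it lies within distance $(\eps/L)^{1/p}$ of an $\eps$-stationary point. We consider $m\ge2$ nonconvex objectives with $L$-Lipschitz $p$th derivatives, bounded at the points that the starting point does not dominate. Both $m$ and $p$ are fixed, and the dimension is unrestricted.
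For all monotone Lipschitz preferences of bounded curvature, the cost is $\Theta(\eps^{-(m+1)(p+1)/(2p)})$, and weighted sums alone already require this much. With no curvature bound, the cost is $\Theta(\eps^{-m(p+1)/p})$. We also find the sharp dependence on the curvature between these two cases.
The upper bounds are attained by a deterministic algorithm that knows the problem constants and minimizes regularized models globally. Its output consists of mutually nondominated $\eps$-Pareto-stationary points.
The lower bounds hold for all randomized algorithms and also apply to parallel rounds. In particular, consider a uniform grid of $N$ Chebyshev scalarizations, with $N$ large and $N=\cO(\eps^{-(m-1)(p+1)/p})$. Asking that their approximate stationary points be mutually nondominated raises the number of rounds from $\cO(\eps^{-(p+1)/p})$ to $\Theta(N\eps^{-(p+1)/p})$.

\bigskip
\noindent\textbf{MSC2020 subject classifications.} 90C29. 90C26. 90C60. 65Y20.

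\section{Introduction}
The subject of this paper is the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\;F(x):=(f_1(x),\dots,f_m(x))^\top,
\end{equation}
where $m\ge2$ and the functions $f_i$ are smooth but need not be convex.

The cost of finding one $\eps$-Pareto-stationary point of~\eqref{prob} is well understood. Gradient descent needs $\cO(\eps^{-2})$ iterations~\cite{FVV}. Regularized models of order $p$ need $\cO(\eps^{-(p+1)/p})$ iterations~\cite{CDM}, as they do for one objective~\cite{Birgin}. For one objective this order is optimal~\cite{Carmon}, even with parallel evaluations~\cite{Zhou}. Sampaio~\cite{Sampaio} transfers first-order lower bounds of this kind to problems with distinct objectives.

Less is known about a-posteriori methods, which maintain a list of points. Cust\'odio et al.~\cite{Custodio} used the hypervolume as a potential function and obtained a bound with the factor $\eps^{-2m}$. The same factor appears for front descent~\cite{LMP} and for derivative-free line searches~\cite{LL}. Our starting point is the work of Cristofari, De~Santis, Lucidi and Liuzzi~\cite{HOP} on models of order $p$. Within $\cO(\eps^{-m(p+1)/p})$ iterations, their algorithm HOP reaches a list in which the model step from every point leads to an $\eps$-Pareto-stationary point. The corresponding evaluation bound is $\cO(|X(\eps)|\eps^{-m(p+1)/p})$, where the size $|X(\eps)|$ of the largest list is not estimated. The published lower bounds that we know of in this setting concern a single point.

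It is natural to ask whether the factor $|X(\eps)|$ is needed and whether the exponent has to grow with $m$. To answer, one must first say what the list should achieve. Stationarity of its points is not enough, since a list with one stationary point has that property. Stronger optimality conditions for sets are studied in~\cite{CDL} and, for combinatorial problems, in~\cite{Paquete}.

We take our requirement from the way the list is used. After the computation, a decision maker with a monotone preference function $u$ picks the point of the list that minimizes $u\circ F$. We ask that this point be approximately stationary for $u\circ F$, as it would be if a local method had been run with $u$ known in advance. We then say that the list \emph{serves} $u$. We determine the cost of serving whole classes of preferences, and find that the exponent is governed by their curvature.

\subsection{Main Contributions}
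Let $L$ be the Lipschitz constant of the $p$th derivatives and let $\Delta$ bound the range of the objectives, as in Assumption~\ref{ass} below. The quantity
\[
Q:=\Delta L^{1/p}\eps^{-(p+1)/p}
\]
is the order of the cost of one stationary point. The following statements are for fixed $m$ and $p$, large $Q$ and unrestricted dimension. Only evaluations are counted.

\begin{enumerate}
\item Serving all monotone $1$-Lipschitz preferences of curvature at most $\kappa$ takes
\[
\Theta\Bigl(Q\,\min\bigl\{Q,\sqrt{(1+\kappa\Delta)Q}\bigr\}^{m-1}\Bigr)
\]
evaluations (Theorems~\ref{th:upper} and~\ref{th:lower}). For fixed $\kappa\Delta$ this is $\Theta(Q^{(m+1)/2})$. For $\kappa=\infty$ it is $\Theta(Q^m)$. Thus the exponent in~\cite{HOP} is the optimal one for serving nonsmooth preferences, while for smooth preferences $m$ is replaced by $(m+1)/2$.

\item The upper bounds are attained by a deterministic algorithm that returns mutually nondominated $\eps$-Pareto-stationary points, and they contain no factor $|X(\eps)|$. The algorithm uses $L$, $\Delta$ and global minimizers of its models. The lower bounds hold for every randomized algorithm, and they persist if we count rounds of parallel evaluations.

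\item Consider a uniform grid of $N$ Chebyshev scalarizations, with $N$ large and $N\le Q^{m-1}$. Independent runs find an approximate stationary point for each of them in $\cO(Q)$ rounds. If these points must be mutually nondominated, the number of rounds and the number of evaluations are both $\Theta(NQ)$. If a small fraction $\gamma\ge1/N$ of the grid may be left out, the number of rounds is $\Theta(Q/\gamma)$ (Theorems~\ref{th:finite} and~\ref{th:grid}).
\end{enumerate}

Several tools are borrowed. Sharing points among scalar subproblems is the principle of MOEA/D~\cite{ZhangLi}, and our subproblems are rounded versions of those in~\cite{PS}. The square root in the upper bound comes from the geometric idea behind Dudley's approximation of convex bodies~\cite{Dudley}. The lower bound adapts the randomly rotated chain of~\cite{Carmon}; see~\cite{DG,Zhou} for such arguments with parallel evaluations. As in~\cite{Sampaio}, each hard objective is a quadratic plus a common term. The new ingredients are a nonnegative chain that forces evaluations without using up any decrease of the objectives, and a parity obstruction that forces the list to reach the end of that chain.

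\subsection{Notation and contents}
Inequalities between vectors hold componentwise, and $\one$ is the vector of ones. A point $x$ dominates $x'$ if $F(x)\le F(x')$ and $F(x)\ne F(x')$. The symbol $\|\cdot\|$ stands for the Euclidean norm and for the induced norm of tensors. We write $J_F$ for the Jacobian of $F$, and we set
\[
d:=m-1,\qquad \Sigma:=\{\lambda\in\R^m:\lambda\ge0,\ \one^\top\lambda=1\}.
\]
The constants $c,C>0$ and those hidden in $\cO,\Omega,\Theta$ depend only on $m$ and $p$. In bounds written in terms of $\eps$ alone, $L$, $\Delta$ and $\kappa$ are fixed as well.

Section~\ref{sec:prelim} states the assumptions and defines the task. Section~\ref{sec:models} collects what we need about regularized models. Section~\ref{sec:alg} presents the algorithm and the upper bounds, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:concl} discusses what remains open.

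\section{Preliminaries}\label{sec:prelim}
The starting point is the origin, and $p\ge1$ is an integer.

\begin{assumption}\label{ass}
There are constants $L,\Delta>0$ such that
\begin{enumerate}[label=(\roman*)]
\item $\nabla^pf_i$ is $L$-Lipschitz on $\R^n$ for $i=1,\dots,m$;
\item $F(0)=0$, and every $x$ satisfies $F(x)\ge0$ or $\|F(x)\|_\infty\le\Delta$.
\end{enumerate}
\end{assumption}

Up to a translation, these are the hypotheses of~\cite{HOP}. They imply $F\ge-\Delta\one$. For a tolerance $\eps>0$ we put
\[
r:=(\eps/L)^{1/p},\qquad\text{so that}\qquad Q=\Delta/(\eps r).
\]

\begin{definition}[Preferences]
A \emph{preference} is a nondecreasing function $u:\R^m\to\R$ that is $1$-Lipschitz for $\|\cdot\|_\infty$. Smaller values are better. The class of all preferences is $\cU_\infty$. For $0\le\kappa<\infty$, the class $\cU_\kappa$ of preferences of \emph{curvature at most $\kappa$} consists of the differentiable preferences with
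\begin{equation}\label{curv}
u(y')\le u(y)+\nabla u(y)^\top(y'-y)+\frac\kappa2\,\|\nabla u(y)\|_1\,\|y'-y\|^2\qquad\forall y,y'\in\R^m.
\end{equation}
A \emph{scalarization} is a convex preference with $u(y+t\one)=u(y)+t$ for all $y\in\R^m$ and $t\in\R$.
\end{definition}

The weighted sums $y\mapsto\lambda^\top y$ with $\lambda\in\Sigma$ belong to $\cU_0$. Any preference whose gradient is Lipschitz and bounded away from zero belongs to some $\cU_\kappa$ with $\kappa<\infty$. Such preferences need not be convex, and they can select efficient points that minimize no weighted sum. The subgradients of a scalarization lie in $\Sigma$.

We also use two finite families. For an integer $q\ge1$, the grid $\Sigma_q:=\{\lambda\in\Sigma:q\lambda\in\mathbb Z^m\}$ has $N=\binom{q+d}{d}=\Theta(q^d)$ points. It gives the weighted sums and the Chebyshev scalarizations
\[
\cW_q:=\{y\mapsto\lambda^\top y:\lambda\in\Sigma_q\},\qquad
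\cC_q:=\{y\mapsto\max_i\,(y_i-\Delta\lambda_i):\lambda\in\Sigma_q\}.
\]

\begin{definition}[Stationary points]
A point $x$ is \emph{$\eps$-Pareto-stationary} if $\|J_F(x)^\top\lambda\|\le\eps$ for some $\lambda\in\Sigma$. It is \emph{$\eps$-stationary for $u$} if $\|J_F(x)^\top\lambda\|\le\eps$ for some $\lambda$ in the Clarke subdifferential $\partial u(F(x))$.
\end{definition}

The first notion is the one used in~\cite{HOP}. For a continuously differentiable $u$, the second reads $\|\nabla(u\circ F)(x)\|\le\eps$.

\begin{definition}[Serving a preference]
A \emph{list} is a finite nonempty set $X\subset\R^n$. Let $\phi(u,X):=\min_{x\in X}u(F(x))$, and call a point attaining this minimum a \emph{favourite} of $u$.
\begin{enumerate}[label=(\roman*)]
\item $X$ \emph{meets} $u$ if some point of $X$ is within distance $r$ of a point that is $\eps$-stationary for $u$.
\item $X$ \emph{serves} $u$ if some favourite of $u$ has this property.
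\end{enumerate}
\end{definition}

Our upper bounds in fact give the property for every favourite. The distance $r$ is of the order of one regularized step at accuracy $\eps$, so it plays the role of the final model step in~\cite{HOP}. If $p=1$ and $u$ is a weighted sum, the favourite is itself $2\eps$-stationary.

An \emph{evaluation} returns $F$ and its derivatives up to order $p$ at one point. An algorithm may be randomized and works in \emph{rounds}. In each round it evaluates a batch of points, chosen from the answers of the earlier rounds. It returns a list of points that it has evaluated.

\section{High-order regularized models}\label{sec:models}
Let $T^p(x,s)\in\R^m$ be the Taylor polynomial of order $p$ of $F$ at $x$. Assumption~\ref{ass} gives
\begin{equation}\label{taylor}
|f_i(x+s)-T_i^p(x,s)|\le L\|s\|^{p+1},\qquad
\|\nabla f_i(x+s)-\nabla_sT_i^p(x,s)\|\le L\|s\|^p.
\end{equation}
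We use the vector model $M(x,s):=T^p(x,s)+2L\|s\|^{p+1}\one$, which satisfies
\begin{equation}\label{sandwich}
F(x+s)+L\|s\|^{p+1}\one\le M(x,s)\le F(x+s)+3L\|s\|^{p+1}\one.
\end{equation}
In particular, $v(M(x,\cdot))$ is coercive for every scalarization $v$, so it has a global minimizer. For $p=1$ it is convex. We fix a radius and a decrease threshold by
\begin{equation}\label{nu}
r_0:=r/13,\qquad \nu:=Lr_0^{p+1}.\qquad\text{Then}\qquad \eps r_0=13^p\nu,\qquad \Delta/\nu=13^{p+1}Q.
\end{equation}

The procedure \texttt{Refine} is the common-descent method of~\cite{CDM,HOP} with fixed regularization. Starting from $x$, it computes
\[
s\in\argmin_{s'\in\R^n}\ \max_i\,\bigl(M_i(x,s')-f_i(x)\bigr)
\]
and replaces $x$ by $x+s$. It repeats this until it has taken a step with $\|s\|\le r_0$.

\begin{proposition}\label{prop:refine}
Every step of \texttt{Refine} except the last lowers all objectives by at least $\nu$. The last step raises no objective and ends at an $\eps$-Pareto-stationary point.
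\end{proposition}

\begin{proof}
Comparison with $s'=0$ gives $M(x,s)\le F(x)$. By~\eqref{sandwich}, $F(x+s)\le F(x)-L\|s\|^{p+1}\one$. This proves the claims on the objective values, and shows that the procedure terminates. The optimality condition for $s$ gives $\lambda\in\Sigma$ with
\[
\sum_i\lambda_i\nabla_sT_i^p(x,s)+2(p+1)L\|s\|^{p-1}s=0.
\]
By~\eqref{taylor}, $\|J_F(x+s)^\top\lambda\|\le(2p+3)L\|s\|^p$. For $\|s\|\le r_0$ this is at most $(2p+3)13^{-p}\eps\le\eps$.
\end{proof}

The next result is an argument of Ekeland type. It reduces serving a preference to a comparison of values.

\begin{proposition}\label{prop:serve}
Let $X$ be a list and $u$ a preference such that
\begin{equation}\label{stable}
u(F(x+s))\ge\phi(u,X)-12\nu\qquad\text{for all }x\in X\text{ and }\|s\|\le r_0.
\end{equation}
Then every favourite of $u$ is within distance $r_0$ of an $\eps$-stationary point for $u$. In particular, $X$ serves $u$.
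\end{proposition}

\begin{proof}
Let $x$ be a favourite, and minimize $u(F(x+s))+\eps\|s\|$ over $\|s\|\le r_0$. On the boundary the value is at least $u(F(x))-12\nu+\eps r_0$, which exceeds the value at $s=0$ by~\eqref{nu}. So a minimizer $\bar s$ is interior. Clarke's sum and chain rules~\cite[Section~2.3]{Clarke} give $\lambda\in\partial u(F(x+\bar s))$ with $\|J_F(x+\bar s)^\top\lambda\|\le\eps$.
\end{proof}

\section{SHOP: a Scalarization-driven High-Order algorithm for Pareto fronts}\label{sec:alg}
Algorithm SHOP works with a finite family $\cV$ of scalarizations and keeps one favourite for each of them. Every scalarization may use the model at any point of the list. A point is evaluated only if the model guarantees that it improves the best known value of some scalarization by $\nu$.

\begin{algorithm}[ht]
\caption{SHOP}
\begin{algorithmic}[1]
\State \textbf{given} a finite family $\cV$ of scalarizations and $\gamma\in[0,1)$
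\State evaluate the origin and set $X_0=\{0\}$
\For{$k=0,1,\dots$}
\State for each $v\in\cV$, compute $(x_v,s_v)\in\argmin\{v(M(x,s)):x\in X_k,\ s\in\R^n\}$
\State set $\cV_k=\{v\in\cV: v(M(x_v,s_v))\le\phi(v,X_k)-\nu\}$
\State \textbf{if} $|\cV_k|\le\gamma|\cV|$ \textbf{then return} $X_k$
\State evaluate the points $x_v+s_v$, $v\in\cV_k$, and add them to $X_k$ to obtain $\tilde X_k$
\State remove the dominated points from $\tilde X_k$
\State let $X_{k+1}$ consist of one favourite in $\tilde X_k$ of each $v\in\cV$
\EndFor
\end{algorithmic}
\end{algorithm}

In the \emph{refined version} we take $\gamma=0$, and every new point, including the origin, is replaced by the output of \texttt{Refine} before it enters the list.

\subsection{Serving a finite family}

\begin{theorem}\label{th:finite}
Let Assumption~\ref{ass} hold, let $Q\ge1$ and let $N=|\cV|$. Both versions of SHOP stop after $\cO(NQ)$ evaluations. They return at most $N$ mutually nondominated points, which serve all but at most $\gamma N$ members of $\cV$. Moreover:
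\begin{enumerate}[label=(\roman*)]
\item if $\gamma>0$, the basic version uses $\cO(Q/\gamma)$ rounds of at most $N$ evaluations;
\item in the refined version, every returned point is $\eps$-Pareto-stationary.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $v\in\cV$. Since $v$ is nondecreasing, lines 8 and 9 do not change the best value of $v$. Hence $\phi(v,X_k)$ is nonincreasing in $k$, and it lies in $[v(0)-\Delta,v(0)]$. If $v\in\cV_k$ and the algorithm does not stop, this value drops by at least $\nu$, by~\eqref{sandwich}. This happens at most $\Delta/\nu$ times for each $v$. So the basic version uses at most $1+N\Delta/\nu$ evaluations. Every iteration except the last causes more than $\gamma N$ such drops, which proves~(i).

In the refined version, suppose that \texttt{Refine} takes $j$ steps from $x_v+s_v$. This costs $j+1\le2j$ evaluations, counting the one at $x_v+s_v$. By Proposition~\ref{prop:refine}, $\phi(v,X_k)$ drops by at least $j\nu$. Refining the origin costs at most $2+\Delta/\nu$ evaluations. The total is therefore at most $2+(2N+1)\Delta/\nu$. Item~(ii) also follows from Proposition~\ref{prop:refine}.

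Finally, let $X=X_k$ be the returned list and let $v\notin\cV_k$. By~\eqref{sandwich},
\begin{equation}\label{closed}
v(F(x+s))\ge v(M(x,s))-3\nu>\phi(v,X)-4\nu\qquad\text{for all }x\in X,\ \|s\|\le r_0.
\end{equation}
So $X$ serves $v$, by Proposition~\ref{prop:serve}.
\end{proof}

\subsection{Serving all preferences of bounded curvature}
The class $\cU_\kappa$ is infinite-dimensional, but a finite family of scalarizations can stand in for it. For $a\in\R^m$ and $R\ge0$, define the scalarization
\[
v_{a,R}(y):=\min_{\|b-a\|\le R}\ \max_i\,(y_i-b_i).
\]
Its sublevel sets are orthants with a corner rounded to radius $R$. Adding a multiple of $\one$ to $a$ changes $v_{a,R}$ only by a constant.

\begin{lemma}\label{lem:test}
Let $0<\delta\le\Delta$ and $0\le\kappa\le\infty$. There is a family $\cV$ of
\[
\cO\Bigl(\min\bigl\{\Delta/\delta,\ \sqrt{(1+\kappa\Delta)\Delta/\delta}\bigr\}^{d}\Bigr)
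\]
scalarizations with the following property. For every $u\in\cU_\kappa$ and $y\in[-\Delta,\Delta]^m$, there is $v\in\cV$ such that, for all $y'\in\R^m$,
\begin{equation}\label{test}
v(y')\le v(y)+\delta\quad\Longrightarrow\quad u(y')\le u(y)+3\delta.
\end{equation}
\end{lemma}

\begin{proof}
We construct one family for each term of the minimum. Both consist of functions $v_{a,R}$, where $a$ ranges over an $h$-net of the ball of radius $\sqrt m\Delta+R$ in the hyperplane $\one^\perp$. For $R\le\Delta$, there is such a net with $\cO((1+\Delta/h)^d)$ points. In checking~\eqref{test} we are free to shift $a$ along $\one$.

\emph{First family.} Take $R=0$ and $h=\delta$. After a shift, some net point satisfies $\|a-y\|\le\delta$. Then $v_{a,0}(y)\le\delta$, and the premise of~\eqref{test} gives $y'\le a+2\delta\one\le y+3\delta\one$. The conclusion follows for every preference $u$.

\emph{Second family, for $\kappa<\infty$.} Take
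\[
R=\frac{\Delta}{2\sqrt m\,(1+\kappa\Delta)},\qquad h=\sqrt{\frac{2R\delta}{m+1}}.
\]
The net has the required size, and $\kappa\sqrt m\le1/(2R)$. Let $g=\nabla u(y)$, so that $g\ge0$ and $\|g\|\le\|g\|_1\le1$. If $g=0$, then~\eqref{curv} gives $u(y')\le u(y)$ for all $y'$. Otherwise put $e=g/\|g\|$, and note that $e^\top\one\ge1$.

After a shift, some net point equals $y-Re+\xi_0$ with $\xi_0\perp\one$ and $\|\xi_0\|\le h$. A second shift turns it into
\[
a=y-Re+\xi,\qquad \xi:=\xi_0-\frac{e^\top\xi_0}{e^\top\one}\,\one.
\]
Here $e^\top\xi=0$ and $\|\xi\|^2\le(m+1)h^2=2R\delta$. Consequently $\|y-a\|=(R^2+\|\xi\|^2)^{1/2}\le R+\delta$, which gives $v_{a,R}(y)\le\delta$.

The premise of~\eqref{test} now yields $y'\le b+2\delta\one$ for some $b$ with $\|b-a\|\le R$. Write $b=y+\xi+w$. Then $\|w+Re\|\le R$, that is, $e^\top w\le-\|w\|^2/(2R)$. By~\eqref{curv} and $\|g\|_1\le\sqrt m\|g\|$,
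\[
u(b)-u(y)\le\|g\|\Bigl(-\frac{\|w\|^2}{2R}+\kappa\sqrt m\,\bigl(\|w\|^2+\|\xi\|^2\bigr)\Bigr)\le\frac{\|\xi\|^2}{2R}\le\delta.
\]
Hence $u(y')\le u(b)+2\delta\le u(y)+3\delta$.
\end{proof}

From now on we write
\[
K_\kappa:=\min\bigl\{Q,\sqrt{(1+\kappa\Delta)Q}\bigr\},\qquad\text{with }K_\infty=Q.
\]

\begin{theorem}\label{th:upper}
Let Assumption~\ref{ass} hold, and let $Q\ge1$ and $0\le\kappa\le\infty$. Run the refined version of SHOP with the family of Lemma~\ref{lem:test} for $\delta=4\nu$. It stops after $\cO(QK_\kappa^{m-1})$ evaluations. It returns $\cO(K_\kappa^{m-1})$ mutually nondominated $\eps$-Pareto-stationary points, and this list serves every $u\in\cU_\kappa$.
\end{theorem}

\begin{proof}
By~\eqref{nu}, $|\cV|=\cO(K_\kappa^d)$. In view of Theorem~\ref{th:finite}, it remains to show that the returned list $X$ serves a given $u\in\cU_\kappa$.

Let $x\in X$ and $\|s\|\le r_0$. Put $y=F(x+s)$ if this vector lies in $[-\Delta,\Delta]^m$, and $y=0$ otherwise. By Assumption~\ref{ass}, $y\le F(x+s)$. Every $v\in\cV$ satisfies $\phi(v,X)\le v(y)+4\nu$. In the first case this is~\eqref{closed}, and in the second it follows from $\phi(v,X)\le v(0)$.

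Let $v$ be the scalarization that Lemma~\ref{lem:test} assigns to $u$ and $y$. Apply~\eqref{test} with $y'$ the image of a favourite of $v$. We obtain
\[
\phi(u,X)\le u(y')\le u(y)+12\nu\le u(F(x+s))+12\nu.
\]
This is~\eqref{stable}, and Proposition~\ref{prop:serve} completes the proof.
\end{proof}

\begin{remark}
If $u\circ F$ is convex, the guarantee is global. By~\eqref{stable} and convexity, a favourite $x$ satisfies $u(F(x))\le u(F(x'))+\eps\max\{r_0,\|x-x'\|\}$ for every $x'\in\R^n$.
\end{remark}

\section{Lower bounds for all algorithms}\label{sec:lower}
In the single-objective construction of~\cite{Carmon}, every hidden direction uses up a decrease of order $\eps r$. There is room for only $\cO(Q)$ of them, and we need many more. We proceed in two steps. First we build a nonnegative term that nearly vanishes at stationary points, but makes it cost $T$ rounds to find one at which an auxiliary variable $\tau$ exceeds $T+1$. Then we build a problem in $m$ variables for which every acceptable list contains a point with very large $\tau$.

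Fix a $C^\infty$ function $\Psi$ with $\Psi=0$ on $(-\infty,\frac14]$, $\Psi=1$ on $[\frac12,\infty)$ and $\Psi'>0$ in between. Put $\beta:=1+\max\Psi'$. Fix also an odd $C^\infty$ function $\Phi$ with $0\le\Phi'\le1$, such that $\Phi(t)=t$ on $[-2,2]$ and $\Phi$ is constant on $[3,\infty)$.

\subsection{Making distance expensive}
Let $T\ge1$ be an integer, and let $U\in\R^{n'\times T}$ have orthonormal columns $U_1,\dots,U_T$. For $\tau\in\R$ and $z\in\R^{n'}$, put $\chi_j(\tau):=\Psi(\tau-j)$ and $\zeta_j:=U_j^\top z$ for $j=1,\dots,T$, and put $\zeta_0:=1$. Given $R\ge T$, define
\begin{gather*}
Z(\tau,z):=\sum_{j=1}^T\chi_j(\tau)\Psi(\zeta_{j-1})\Phi(\zeta_j),\qquad
\vartheta(z):=1-\Psi(\|z\|^2/R^2),\\
E(\tau,z):=\tfrac12\|z\|^2+\tfrac12\|\chi(\tau)\|^2-\vartheta(z)Z(\tau,z).
\end{gather*}

\begin{lemma}\label{lem:chain}
There are absolute constants $C_0\ge2$ and $C_2,C_3,\dots$ such that, for $R=C_0T$, the following hold.
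\begin{enumerate}[label=(\roman*)]
\item $E\ge0$, $E(0,0)=0$, and $\|\nabla^kE\|\le C_k$ everywhere for all $k\ge2$.
\item If $\|\nabla_zE(\tau,z)\|\le\eta<1/(2\beta)$, then
\[
\|z-U\chi(\tau)\|\le\eta,\qquad E(\tau,z)\le\eta^2/2,\qquad\|\nabla E(\tau,z)\|\le\beta\eta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\vartheta Z\le\sum_j\chi_j|\zeta_j|\le\|\chi\|\|z\|$, so $E\ge0$. Since $\chi(0)=0$, we have $E(0,0)=0$.

Each summand of $Z$ has bounded derivatives of all orders. Near any $\tau$, at most one $\chi_j$ is nonconstant. Set the corresponding summand aside, and split the others according to the parity of $j$. Each of the two sums consists of functions of disjoint pairs of coordinates. For $k\ge2$ its $k$th derivative is block diagonal, so its norm is at most the largest norm of a block. Therefore
\[
|Z|\le3T,\qquad\|\nabla Z\|\le C'\sqrt T,\qquad\|\nabla^kZ\|\le C_k'\quad(k\ge2),
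\]
with absolute constants. By scaling, $\|\nabla^k\vartheta\|\le C_k''R^{-k}$ for $k\ge1$. Since $R\ge T$, the Leibniz rule bounds $\nabla^k(\vartheta Z)$ for $k\ge2$. The other two terms of $E$ also have bounded derivatives of these orders.

(ii) If $\|z\|\ge R/2$, then $\|\nabla_zE\|\ge R/2-C'\sqrt T-3C_1''$, which exceeds $1$ once $C_0$ is large. So $\|z\|<R/2$, and $\vartheta=1$ near $z$. The numbers
\[
g_j:=U_j^\top\nabla_zE=\zeta_j-\chi_j\Psi(\zeta_{j-1})\Phi'(\zeta_j)-\chi_{j+1}\Psi'(\zeta_j)\Phi(\zeta_{j+1})
\]
satisfy $|g_j|\le\eta$, the last term being absent for $j=T$. If $\zeta_j<0$, then $g_j\le\zeta_j$. Hence $\zeta_j\ge-\eta$ and $\Phi(\zeta_j)\ge-\eta$ for all $j$.

Let $l$ be the number of indices with $\chi_j=1$. These indices are $1,\dots,l$, and $\chi_j=0$ for $j\ge l+2$. Suppose that some $j\le l$ has $\zeta_j<1/2$, and take the first one. Then $g_j\le\frac12-1+\eta\max\Psi'<-\eta$, a contradiction. So $\zeta_j\ge1/2$ for $j\le l$.

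It follows that $\chi_j\Psi(\zeta_{j-1})=\chi_j$ and $\chi_{j+1}\Psi'(\zeta_j)=0$ for all $j$. Thus $g_j=\zeta_j-\chi_j\Phi'(\zeta_j)$, so $\zeta_j\in[-\eta,1+\eta]$. On this interval $\Phi$ is the identity. At the given point we therefore have
\[
\nabla_zE=z-U\chi,\qquad E=\tfrac12\|z-U\chi\|^2,\qquad\partial_\tau E=\chi_{l+1}'\,(\chi_{l+1}-\zeta_{l+1}),
\]
with $\partial_\tau E=0$ if $l=T$. The three estimates follow.
\end{proof}

From now on $R=C_0T$. We use the following standard estimate~\cite[Lemma~2.2]{Ball}. If $\xi$ is uniform on the unit sphere of $\R^k$ and $\|e\|\le1$, then $|e^\top\xi|\ge t$ has probability at most $2\exp(-kt^2/2)$.

\begin{lemma}\label{lem:hide}
Let $n'\ge T+32R^2\log(20BT^2)$, and let $U$ be uniformly distributed. Consider an algorithm that receives $E$ and all its derivatives at no more than $B$ points per round. With probability at least $9/10$, every point $(\tau,z)$ evaluated in the first $T$ rounds satisfies $\|z\|>R$ or $|U_T^\top z|<1/4$.
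\end{lemma}

\begin{proof}
Let $E^{(i)}$ be obtained from $E$ by keeping only the summands $j\le i$ of $Z$. It depends on $U$ only through $U_1,\dots,U_i$. Fix the random choices of the algorithm, and consider the auxiliary run in which round $i$ is answered with $E^{(i)}$.

The points of round $i$ in this run are determined by $U_1,\dots,U_{i-1}$. Given these columns, each $U_j$ with $j\ge i$ is uniform on the unit sphere of their orthogonal complement. So for a point of round $i$ with $\|z\|\le R$, the event $|U_j^\top z|\ge1/4$ has probability at most $2\exp(-(n'-T)/(32R^2))$. There are at most $BT^2$ such events. With probability at least $9/10$, none of them occurs.

In that case $E=E^{(i)}$ near every point of round $i$. Indeed, either $\|z\|>R$ and $\vartheta$ vanishes nearby, or every omitted summand has a factor $\Psi(\zeta_{j-1})$ that vanishes nearby. By induction on $i$, the true run coincides with the auxiliary run. The claim is the case $j=T$.
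\end{proof}

\subsection{A parity obstruction}
Let $K\ge4$ and $H\ge1$ be integers, and put $\ell:=K^d-1\ge3$. List the points of $\{0,\dots,K-1\}^d$ in serpentine order as $a_0=0,a_1,\dots,a_\ell$, so that consecutive points are at distance one. The polygonal line through them will be called \emph{the path}.

Put $\psi(t):=\Psi(\frac14+\frac t8)$. This function rises from $0$ to $1$ on $[0,2]$, and $\psi'>0$ on $(0,2)$. Define a smooth nondecreasing staircase by
\[
\sigma(\tau):=\begin{cases}j+\psi(\tau-j\ell),&\tau\in[j\ell,(j+1)\ell],\quad j\in\mathbb Z,\ j<H,\\ H,&\tau\ge H\ell.\end{cases}
\]
For $w\in\R^d$, let $\pi(w):=\prod_{i=1}^d(\Psi(w_i+1)-\Psi(w_i))$ and
\[
P(w,\tau):=-2\sigma(\tau)+\sum_{k=0}^\ell\pi(w-a_k)\bigl(\sigma(\tau)-\sigma(\tau-k)\bigr).
\]
At $w=a_k$ we have $P=-\sigma(\tau)-\sigma(\tau-k)$. As $w$ runs along the path, the second staircase slides by one full period. The flat levels are even at the beginning of the path and odd at its end.

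\begin{lemma}\label{lem:stair}
We have $P(0,0)=0$ and $P\ge-2H$. For each $k\ge1$, $\|\nabla^kP\|$ is bounded by a constant that depends only on $k$ and $m$. Moreover, there is an absolute constant $\eta_1>0$ with the following property. Suppose that $w$ is within distance $1/4$ of the path, $\tau\le H\ell$ and $|\partial_\tau P(w,\tau)|\le\eta_1$. Then $P(w,\tau)$ is within $1/8$ of an integer. This integer is even if $\|w-a_0\|\le1/4$, and odd if $\|w-a_\ell\|\le1/4$.
\end{lemma}

\begin{proof}
The integer translates of $\pi$ are nonnegative and sum to one. At most $2^d$ of them are nonzero near any point, and $\pi(w)=1$ for $\|w\|_\infty\le1/4$. The differences $\sigma(\tau)-\sigma(\tau-k)$ lie in $[0,1]$, and the derivatives of $\sigma$ are bounded by those of $\psi$. This proves the first two sentences.

For $\alpha\in[0,1]$, let $\psi_\alpha(t):=(1-\alpha)\psi(t)+\alpha\psi(t-1)$. Its derivative is positive wherever its value lies in $(0,1)$. The set of pairs $(\alpha,t)$ with $\frac1{16}\le\psi_\alpha(t)\le\frac{15}{16}$ is compact. Choose $\eta_1>0$ smaller than the minimum of $\psi_\alpha'(t)$ on this set.

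Now let $\sigma_\alpha(t):=(1-\alpha)\sigma(t)+\alpha\sigma(t-1)$. Since $\ell\ge3$, it equals $j+\psi_\alpha(t-j\ell)$ on $[j\ell,(j+1)\ell]$ for $j<H$. Therefore
\begin{equation}\label{flat}
t\le H\ell\ \text{ and }\ \sigma_\alpha'(t)\le\eta_1\quad\Longrightarrow\quad\operatorname{dist}(\sigma_\alpha(t),\mathbb Z)\le1/16.
\end{equation}

Let $w$ be within distance $1/4$ of the segment $[a_k,a_{k+1}]$. Since $\Psi(t+1)-\Psi(t-1)=1$ on $[-\frac14,\frac54]$, we have $\pi(w-a_k)+\pi(w-a_{k+1})=1$. With $\alpha=\pi(w-a_{k+1})$, this gives
\[
P(w,\tau)=-\sigma(\tau)-\sigma_\alpha(\tau-k).
\]
Both $\sigma=\sigma_0$ and $\sigma_\alpha$ are nondecreasing, so each has derivative at most $\eta_1$ at the point in question. By~\eqref{flat}, $P(w,\tau)$ is within $1/8$ of an integer. If $\|w-a_0\|\le1/4$, then $P=-2\sigma(\tau)$. If $\|w-a_\ell\|\le1/4$, then $P=-\sigma(\tau)-\sigma(\tau-\ell)=1-2\sigma(\tau)$. This gives the parities.
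\end{proof}

\subsection{The hard problems}
Let $\Lambda\ge1$ be an integer, depending only on $m$, such that $\|\nabla P\|\le\Lambda$. Put
\[
\rho:=\frac1{400m\Lambda},\qquad\bar\omega:=\frac{4\Lambda}\rho=1600m\Lambda^2,\qquad
W:=2m^2K,\qquad\theta:=\frac HW,\qquad\omega:=\frac H{W^2}.
\]
Let the columns of $V\in\R^{m\times d}$ be an orthonormal basis of $\one^\perp$. For $D\ge1$, define
\begin{gather*}
\Gamma(w):=\theta Vw+\frac\omega2\|w\|^2\one,\qquad
g(w,\tau,z):=P(w,\tau)+\frac1DE(D\tau,Dz),\\
G(w,\tau,z):=\Gamma(w)+g(w,\tau,z)\one.
\end{gather*}
By Lemmas~\ref{lem:chain} and~\ref{lem:stair}, there is $C_*\ge1$, depending only on $m$ and $p$, such that $\|\nabla^{p+1}G_i\|\le C_*D^p$ whenever $\omega\le\bar\omega$. Fix $\eta>0$, depending only on $m$, with
\begin{equation}\label{eta}
\eta\le\rho,\qquad\eta<\frac1{2\beta},\qquad(1+\beta)\eta\le\eta_1,\qquad\Lambda\eta+(1+\beta+C_2)\eta^2\le\frac18.
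\end{equation}
We call a pair of integers $(K,H)$ \emph{admissible} if
\begin{equation}\label{adm}
K\ge4,\qquad1\le H\le\bar\omega W^2,\qquad H\le\eta^2Q/(8C_*).
\end{equation}
For such a pair we set
\[
D:=\frac{\eta^2Q}{8C_*H},\qquad T:=\lfloor DH\ell\rfloor-1,\qquad A:=\frac\Delta{8H},\qquad
S:=\frac{\eta A}\eps=\frac{C_*Dr}\eta,
\]
and we define the problem in $n=m+n'$ variables by
\[
F(x):=A\,G(x/S).
\]
Since $D\ge1$ and $DH\ell\ge3$, we have $DH\ell/3\le T\le DH\ell$. Hence
\begin{equation}\label{Tsize}
T=\Theta(QK^d).
\end{equation}

\begin{proposition}\label{prop:class}
If $(K,H)$ is admissible, then $F$ satisfies Assumption~\ref{ass} for every $U$.
\end{proposition}

\begin{proof}
We have $\|\nabla^{p+1}f_i\|\le AC_*D^p/S^{p+1}=L(\eta/C_*)^{p-1}\le L$ and $F(0)=0$. With $t=\|w\|/W$,
\[
G_i\ge H(t^2/2-t-2)\ge-3H.
\]
If $G_i<0$ for some $i$, then $t<4$, and so $G_j\le G_i+2\theta\|w\|<8H$ for all $j$. It remains to note that $8HA=\Delta$.
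\end{proof}

For a scalarization $u$, put $\varphi_u(w):=u(A\Gamma(w))/A$. This function is convex, and
\[
u(F(x))=A\bigl(\varphi_u(w)+g(w,\tau,z)\bigr)\qquad\text{for }x=S(w,\tau,z).
\]
We say that $u$ is \emph{centred} at $w^*$ if
\begin{align}
\varphi_u(w^*+h)-\varphi_u(w^*)&\ge2\Lambda\rho&&\text{for }\|h\|=\rho,\label{C1}\\
|\varphi_u(w^*+h)-\varphi_u(w^*)|&\le1/8&&\text{for }\|h\|\le5\rho.\label{C2}
\end{align}
It is \emph{sharply centred} at $w^*$ if~\eqref{C1} holds together with
\begin{equation}\label{C3}
\|\Gamma(w^*+h)-\Gamma(w^*)\|_\infty\le1/8\qquad\text{for }\|h\|\le5\rho.
\end{equation}

\begin{proposition}\label{prop:force}
Let $(K,H)$ be admissible, and let $n'$ and $U$ be as in Lemma~\ref{lem:hide}. An algorithm that uses at most $T$ rounds of at most $B$ evaluations has probability at most $1/10$ of returning a list $X$ with one of the following properties.
\begin{enumerate}[label=(\alph*)]
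\item Every point of the path is within distance $\rho$ of a point at which some scalarization served by $X$ is centred.
\item The points of $X$ are mutually nondominated, and every point of the path is within distance $\rho$ of a point at which some scalarization met by $X$ is sharply centred.
\end{enumerate}
\end{proposition}

\begin{proof}
An evaluation of $F$ at $S(w,\tau,z)$ can be simulated by one evaluation of $E$ at $(D\tau,Dz)$. By Lemma~\ref{lem:hide}, it is enough to show that a list with property (a) or (b) contains a point $S(w,\tau,z)$ with
\begin{equation}\label{goal}
\|Dz\|\le R\qquad\text{and}\qquad U_T^\top Dz\ge1/2.
\end{equation}

Choose points $b_0=a_0,b_1,\dots,b_J=a_\ell$ on the path, with consecutive distances at most $\rho$. For each $j$, let $u_j$ be the scalarization provided by (a) or (b), with centre $w_j^*$ and $\|w_j^*-b_j\|\le\rho$. There is a point $x^j=S(w^j,\tau^j,z^j)$ of $X$ within distance $r$ of a point $S(\bar w^j,\bar\tau^j,\bar z^j)$ that is $\eps$-stationary for $u_j$. In case (a), $x^j$ is a favourite of $u_j$. Since $r/S\le\eta/D$,
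\begin{equation}\label{near}
\|(w^j,\tau^j,z^j)-(\bar w^j,\bar\tau^j,\bar z^j)\|\le\eta/D.
\end{equation}

\emph{Step 1: location of the stationary points.}
The subdifferential of $u_j$ is unchanged by shifts along $\one$, and $A/S=\eps/\eta$. So there is $\lambda\in\partial u_j(A\Gamma(\bar w^j))\subseteq\Sigma$ with
\begin{equation}\label{stat}
\|J_\Gamma(\bar w^j)^\top\lambda+\nabla_wP\|\le\eta,\qquad|\partial_\tau P+\partial_\tau E|\le\eta,\qquad\|\nabla_zE\|\le\eta.
\end{equation}
Here the derivatives of $P$ are taken at $(\bar w^j,\bar\tau^j)$ and those of $E$ at $(D\bar\tau^j,D\bar z^j)$.

The components of $\Gamma$ are convex, so $J_\Gamma(\bar w^j)^\top\lambda$ is a subgradient of $\varphi_{u_j}$ at $\bar w^j$. Its norm is at most $\Lambda+\eta<2\Lambda$. By~\eqref{C1} and convexity, all subgradients at distance at least $\rho$ from $w_j^*$ have norm at least $2\Lambda$. Hence $\|\bar w^j-w_j^*\|<\rho$. Using~\eqref{near} and $\|w^*_{j\pm1}-w_j^*\|\le3\rho$, we get
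\begin{equation}\label{where}
\|\bar w^j-b_j\|\le2\rho\le1/4,\qquad\|w^j-w_j^*\|\le2\rho,\qquad\|w^{j\pm1}-w_j^*\|\le5\rho.
\end{equation}

\emph{Step 2: their levels.}
Put $g^j:=g(w^j,\tau^j,z^j)$. By~\eqref{stat}, Lemma~\ref{lem:chain}(ii) applies at $(D\bar\tau^j,D\bar z^j)$. It gives $|\partial_\tau P|\le(1+\beta)\eta$. Together with~\eqref{near} and Taylor's formula, it also gives $0\le E(D\tau^j,Dz^j)\le(1+\beta+C_2)\eta^2$. By~\eqref{eta},
\begin{equation}\label{level}
|\partial_\tau P(\bar w^j,\bar\tau^j)|\le\eta_1,\qquad|g^j-P(\bar w^j,\bar\tau^j)|\le1/8.
\end{equation}

\emph{Step 3: consecutive levels are close.}
Let $i=j\pm1$. In case (a), $\varphi_{u_j}(w^j)+g^j\le\varphi_{u_j}(w^i)+g^i$. By~\eqref{C2} and~\eqref{where}, $g^j-g^i\le1/4$. In case (b), \eqref{C3} and~\eqref{where} give $\|\Gamma(w^j)-\Gamma(w^i)\|_\infty\le1/4$. Then $g^j-g^i>1/4$ would make $x^i$ dominate $x^j$. In both cases,
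\begin{equation}\label{close}
|g^{j+1}-g^j|\le1/4\qquad\text{for }0\le j<J.
\end{equation}

\emph{Step 4: parity.}
Suppose that $\bar\tau^j\le H\ell$ for all $j$. By~\eqref{where}, \eqref{level} and Lemma~\ref{lem:stair}, there are integers $k_j$ with $|g^j-k_j|\le1/4$, where $k_0$ is even and $k_J$ is odd. By~\eqref{close}, $|k_{j+1}-k_j|\le3/4$. So all $k_j$ are equal, a contradiction.

Hence $D\bar\tau^j>DH\ell\ge T+1$ for some $j$, and all entries of $\chi(D\bar\tau^j)$ equal one. By Lemma~\ref{lem:chain}(ii) and~\eqref{near}, $Dz^j$ is within distance $2\eta\le1/2$ of $U_1+\dots+U_T$. Since $\sqrt T+1/2\le R$, this proves~\eqref{goal}.
\end{proof}

\subsection{Worst-case complexity bounds}
We say that a task \emph{requires $t$ rounds} if the following holds for every batch size $B$. In some dimension $n=\cO(t^2\log(2Bt))$, every randomized algorithm that uses at most $t$ rounds of at most $B$ evaluations fails, with probability at least $9/10$, on some problem satisfying Assumption~\ref{ass}. The case $B=1$ is a lower bound on the number of evaluations.

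\begin{theorem}\label{th:lower}
Let $0\le\kappa\le\infty$ and $Q\ge C$. Returning a list that serves every $u\in\cU_\kappa$ requires $\Omega(QK_\kappa^{m-1})$ rounds. Hence, for this task, the optimal number of evaluations and the optimal number of rounds are both
\[
\Theta\Bigl(Q\,\min\bigl\{Q,\sqrt{(1+\kappa\Delta)Q}\bigr\}^{m-1}\Bigr).
\]
\end{theorem}

\begin{proof}
Since $\cU_{Q/\Delta}\subset\cU_\infty$ and $K_{Q/\Delta}=Q$, we may assume $\kappa<\infty$. Take
\[
K=\lfloor cK_\kappa\rfloor,\qquad H=\Bigl\lceil\max\Bigl\{\frac{\bar\omega W^2}{1+\kappa\Delta/8},\ 40m\Lambda W\Bigr\}\Bigr\rceil.
\]
Both terms of the maximum are at most the integer $\bar\omega W^2$. The last condition in~\eqref{adm} holds if $c$ is small. Since $K_\kappa\ge\sqrt Q$, we have $K\ge4$ if $C$ is large. So $(K,H)$ is admissible.

The choice of $H$ gives $\theta\ge40m\Lambda$ and $0\le\bar\omega-\omega\le\omega\kappa\Delta/8$. As $\theta^2=\omega H$, the number
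\[
\mu:=(\bar\omega-\omega)/\theta^2
\]
satisfies $0\le\mu\le\kappa A$.

Let $w^*$ be a point of the path, so that $\|w^*\|\le mK$. The vector $\lambda^*:=\one/m-Vw^*/W$ lies in $\Sigma$, and its entries are at least $1/(2m)$. A direct computation gives
\[
\lambda^{*\top}\bigl(\Gamma(w^*+h)-\Gamma(w^*)\bigr)=\frac\omega2\|h\|^2.
\]
Define the scalarization
\[
u(y):=\max_{\lambda\in\Sigma}\Bigl\{\lambda^\top\bigl(y-A\Gamma(w^*)\bigr)-\frac A{2\mu}\|\lambda-\lambda^*\|^2\Bigr\},
\]
to be read as $\lambda^{*\top}(y-A\Gamma(w^*))$ if $\mu=0$. Its gradient is the projection of $\lambda^*+(\mu/A)(y-A\Gamma(w^*))$ onto $\Sigma$. This map is $\kappa$-Lipschitz and has unit $1$-norm, so $u\in\cU_\kappa$.

For $\|h\|\le5\rho$ we have $\mu\theta\|h\|\le5\rho\bar\omega/\theta=20\Lambda/\theta\le1/(2m)$. So at $y=A\Gamma(w^*+h)$ the maximum is attained at $\lambda^*+\mu\theta Vh\in\Sigma$, and
\begin{equation}\label{quad}
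\varphi_u(w^*+h)-\varphi_u(w^*)=\frac{\omega+\mu\theta^2}2\|h\|^2=\frac{\bar\omega}2\|h\|^2.
\end{equation}
Since $\bar\omega\rho^2/2=2\Lambda\rho$ and $25\bar\omega\rho^2/2=1/(8m)$, the scalarization $u$ is centred at $w^*$.

Thus a list that serves all of $\cU_\kappa$ has property (a) of Proposition~\ref{prop:force}. Take the smallest $n'$ allowed by Lemma~\ref{lem:hide}. Averaging over $U$, we find a problem on which a given algorithm with $T$ rounds succeeds with probability at most $1/10$. The lower bound follows from Proposition~\ref{prop:class} and~\eqref{Tsize}. The upper bound is Theorem~\ref{th:upper}.
\end{proof}

We now turn to the grids. With $N=|\Sigma_q|$, let
\[
N^*:=\min\{N,Q^{(m-1)/2}\}\ \text{ for }\cW_q,\qquad N^*:=\min\{N,Q^{m-1}\}\ \text{ for }\cC_q.
\]

\begin{theorem}\label{th:grid}
Let $\gamma\in[0,1)$ and assume $\min\{N^*,1/\gamma\}\ge C$, where $1/0=\infty$. Each of the following tasks requires $\Omega(Q\min\{N^*,1/\gamma\})$ rounds:
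\begin{enumerate}[label=(\roman*)]
\item returning a list that serves all but at most $\gamma N$ members of $\cW_q$;
\item returning a mutually nondominated list that meets all but at most $\gamma N$ members of $\cC_q$.
\end{enumerate}
SHOP attains this order, with $\cO(N)$ evaluations per round. For $\gamma=0$, the optimal number of evaluations is $\Theta(QN^*)$.
\end{theorem}

\begin{proof}
Take $K=\lfloor c\min\{N^*,1/\gamma\}^{1/d}\rfloor$. Let $H=\bar\omega W^2$ in case (i) and $H=4m\Lambda W$ in case (ii). We have $K\le c\sqrt Q$ in the first case and $K\le cQ$ in the second. So $(K,H)$ is admissible for small $c$ and large $C$.

In case (i), $\omega=\bar\omega$. The weighted sum with weight $\lambda$ satisfies~\eqref{quad} for $w^*=-WV^\top\lambda$ and $\mu=0$, so it is centred at this point.

In case (ii), $\theta=4m\Lambda$. Let $u$ be the member of $\cC_q$ with index $\lambda$, and put $w^*=8WV^\top\lambda$. Up to an additive constant,
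\[
\varphi_u(w)=\theta\max_i\,(V(w-w^*))_i+\frac\omega2\|w\|^2.
\]
Every $y\perp\one$ satisfies $\max_iy_i\ge\|y\|/m$, because $\one/m+y/(m\|y\|)\in\Sigma$ when $y\ne0$. Suppose that $\|w^*\|\le mK$. Since $\omega mK=\theta/(2m)$,
\[
\varphi_u(w^*+h)-\varphi_u(w^*)\ge\Bigl(\frac\theta m-\omega mK\Bigr)\|h\|=2\Lambda\|h\|.
\]
For $\|h\|\le5\rho$ we also have
\[
\|\Gamma(w^*+h)-\Gamma(w^*)\|_\infty\le\bigl(\theta+\omega(mK+1)\bigr)\|h\|\le10\theta\rho=\frac1{10}.
\]
So $u$ is sharply centred at $w^*$.

Now take a ball of radius $\rho$ around a point of the path. It lies in $\{\|w\|\le mK\}$. Consider its preimage under $\lambda\mapsto w^*$ in the affine hull of $\Sigma$. In both cases this is a ball of radius at least $\rho/(8W)$. Its points are within distance $1/(2m)$ of $\one/m$, so it is contained in $\Sigma$. If $c$ is small, its radius is a large multiple of the mesh $1/q$. It therefore contains at least $c'N/K^d$ points of $\Sigma_q$, where $c'>0$ depends only on $m$. For small $c$ this number exceeds $\gamma N$.

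Hence a list as in (i) has property (a) of Proposition~\ref{prop:force}, and a list as in (ii) has property (b). The lower bounds follow as in Theorem~\ref{th:lower}.

For the upper bounds, note that SHOP returns mutually nondominated points and that serving implies meeting. Theorem~\ref{th:finite}, applied to the grid, gives $\cO(NQ)$ evaluations and $\cO(Q\min\{N,1/\gamma\})$ rounds. If $N^*<N$, Theorem~\ref{th:upper} gives $\cO(QN^*)$ evaluations, with $\kappa=0$ in case (i) and $\kappa=\infty$ in case (ii).
\end{proof}

\begin{remark}
Task (ii) does not mention favourites, and the extra rounds are due to nondominance alone. Indeed, we may run SHOP separately with $\cV=\{v\}$ for each $v\in\cC_q$. In parallel this takes $\cO(Q)$ rounds, and the union of the outputs meets every member of $\cC_q$.
\end{remark}

\begin{remark}
For $N\ge Q^{m-1}$, the round complexity of task (ii) grows from order $Q$ to order $Q^m$ as $\gamma$ decreases from a small constant to $Q^{-(m-1)}$. These are the orders of the two iteration bounds proved for HOP in~\cite{HOP}. For any fixed small $\gamma>0$, the exponent of $\eps$ in the number of rounds does not depend on $m$.
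\end{remark}

\begin{remark}
For $p=1$ and weighted sums, the distance $r$ can be removed from the statement. Suppose that, for every $\lambda\in\Sigma$, the point of the list with the least value of $\lambda^\top F$ must satisfy $\|\sum_i\lambda_i\nabla f_i(x)\|\le\eps$. Then the optimal number of evaluations is $\Theta(\eps^{-(m+1)})$. The upper bound is Theorem~\ref{th:upper} with tolerance $\eps/2$, and the lower bound is Theorem~\ref{th:grid}(i) with $\gamma=0$ and $q$ large.
\end{remark}

\section{Conclusions}\label{sec:concl}
We have determined, up to factors depending on $m$ and $p$, the worst-case cost of a list whose best point is approximately stationary for every preference in $\cU_\kappa$. The exponent of $1/\eps$ is $(m+1)(p+1)/(2p)$ for bounded curvature and $m(p+1)/p$ for arbitrary monotone Lipschitz preferences. In high dimension, neither randomization nor parallel evaluations improve these orders.

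The lower bounds concern the tasks defined here. They do not show that the bound of~\cite{HOP} is sharp for the weaker stopping test used there. Unlike HOP, our algorithm needs the constants $L$ and $\Delta$, and we have analysed it only with global minimizers of the models, which can be expensive to compute for $p\ge2$. We have not determined the complexity in a fixed dimension, or the optimal number of evaluations when a fixed positive fraction of a grid may be left out.

\begin{thebibliography}{99}\small

\bibitem{Ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, MSRI Publications 31, Cambridge University Press, 1997.

\bibitem{Birgin} E.~G. Birgin, J.~L. Gardenghi, J.~M. Mart\'inez, S.~A. Santos, and Ph.~L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. \emph{Math. Program.}, 163, 2017.

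\bibitem{CDM} L.~Calder\'on, M.~A. Diniz-Ehrhardt, and J.~M. Mart\'inez. On high-order model regularization for multiobjective optimization. \emph{Optim. Methods Softw.}, 37, 2022.

\bibitem{Carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.

\bibitem{Clarke} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.

\bibitem{CDL} A.~Cristofari, M.~De~Santis, and S.~Lucidi. On necessary optimality conditions for sets of points in multiobjective optimization. \emph{J. Optim. Theory Appl.}, 2024.

\bibitem{HOP} A.~Cristofari, M.~De~Santis, S.~Lucidi, and G.~Liuzzi. Worst-case complexity of high-order algorithms for Pareto-front reconstruction. arXiv:2506.11929, 2025.

\bibitem{Custodio} A.~L. Cust\'odio, Y.~Diouane, R.~Garmanjani, and E.~Riccietti. Worst-case complexity bounds of directional direct-search methods for multiobjective optimization. \emph{J. Optim. Theory Appl.}, 188, 2021.

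\bibitem{DG} J.~Diakonikolas and C.~Guzm\'an. Lower bounds for parallel and randomized convex optimization. arXiv:1811.01903, 2018.

\bibitem{Dudley} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 10, 1974.

\bibitem{FVV} J.~Fliege, A.~I.~F. Vaz, and L.~N. Vicente. Complexity of gradient descent for multiobjective optimization. \emph{Optim. Methods Softw.}, 34, 2019.

\bibitem{LMP} M.~Lapucci, P.~Mansueto, and D.~Pucci. Effective front-descent algorithms with convergence guarantees. arXiv:2405.08450, 2024.

\bibitem{LL} G.~Liuzzi and S.~Lucidi. Worst-case complexity analysis of derivative-free methods for multi-objective optimization. arXiv:2505.17594, 2025.

\bibitem{Paquete} L.~Paquete, T.~Schiavinotto, and T.~St\"utzle. On local optima in multiobjective combinatorial optimization problems. \emph{Ann. Oper. Res.}, 156, 2007.

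\bibitem{PS} A.~Pascoletti and P.~Serafini. Scalarizing vector optimization problems. \emph{J. Optim. Theory Appl.}, 42, 1984.

\bibitem{Sampaio} P.~R. Sampaio. Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550, 2025.

\bibitem{ZhangLi} Q.~Zhang and H.~Li. MOEA/D: a multiobjective evolutionary algorithm based on decomposition. \emph{IEEE Trans. Evol. Comput.}, 11, 2007.

\bibitem{Zhou} H.~Zhou, A.~Han, A.~Takeda, and M.~Sugiyama. The adaptive complexity of finding a stationary point. arXiv:2505.09045, 2025.

\end{thebibliography}
\end{document}
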